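\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\par\noindent}

\begin{document}

\title{Lossless Restricted Isometry Conditions for $\ell_q$-minimization with $0<q\leq1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Even the sharp bounds on restricted isometry constants (RICs) ask for several times more random measurements than sparse recovery needs. We determine how much spectral information about column submatrices removes this loss when $k/n\to0$. (i) For $\ell_1$ minimization, the bound $\delta_{tk}<\sqrt{1-1/t}$ remains sufficient when each submatrix is rescaled separately. At the single order $t=e$ this gives exactly the Donoho--Tanner number $2ek\log(n/k)$. (ii) For every $0<q\le1$ and every $k$, we find the sharp recovery bound for a constant that measures several eigenvalues of each submatrix jointly. It is lossless too, because Gaussian matrices are asymptotically the worst matrices with given constants, on every permutation invariant set of sparse vectors. (iii) The number of eigenvalues cannot be reduced. For $q=1$, the lower and upper RICs of all orders together are not enough. For $q<1$, no fixed number of eigenvalues in our constant is enough.
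\end{abstract}

\section{Introduction}

Let $\Phi\in\R^{m\times n}$ and let $x\in\R^n$ be $k$-sparse. A standard way to reconstruct $x$ from $\Phi x$ is the \emph{$\ell_q$ minimization}
\begin{equation}\label{lq}
\min\ \|z\|_q^q\quad\text{s.t.}\quad \Phi z=\Phi x,\qquad 0<q\le1 .
\end{equation}
We say that \emph{uniform $\ell_q$ recovery} holds if every $k$-sparse $x$ is the unique global minimizer. This is equivalent to the null space property \cite{GN,FR}:
\begin{equation}\label{nsp}
\|h_S\|_q^q<\|h_{S^c}\|_q^q\qquad\text{for all } h\in\ker\Phi\setminus\{0\},\ |S|=k .
\end{equation}
It is usually verified through the Gram matrices $\Gamma_T=\Phi_T^\top\Phi_T$ of small sets $T$ of columns. The RIC of Cand\`es and Tao \cite{CT} is $\delta_s=\max_{|T|\le s}\|\Gamma_T-I\|$.

Cai and Zhang \cite{CZ} proved that $\delta_{tk}<\sqrt{1-1/t}$ is the sharp condition for $q=1$ and $t\ge4/3$. Zhou, Kong, Luo and Xiu \cite{ZKLX}, whose paper is our starting point, carried the argument to all $q\le1$ and $t>1$. Song and Xia \cite{SX} obtained bounds that improve as $q$ decreases. Zhang and Li found the sharp bounds for $q=1$, $t<4/3$ \cite{ZL1} and for $q<1$, $t=2$ \cite{ZL2}.

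The purpose of such bounds is to certify recovery from few measurements, and in this respect the sharp bounds are still far from the truth. For a Gaussian matrix with $k/n\to0$, the condition $\delta_{2k}<1/\sqrt2$ needs $m\approx23.2\,k\log(n/k)$; see \cite{DJPY} for fixed $k$ and Remark \ref{rem:ric} in general. By counting faces of random polytopes, Donoho and Tanner \cite{DT} showed that the constant $2e\approx5.44$ suffices. Blanchard, Cartis and Tanner \cite{BCT} documented the gap between the two approaches, and Cai and Zhang \cite[Sec.~4]{CZ} asked which order $t$ gives the condition that is easiest to satisfy. Gaussian bounds for $q<1$ are given in \cite{CS,WXT,St}.

We ask whether a deterministic condition on the spectra of the $\Gamma_T$ can be \emph{lossless}. By this we mean that Gaussian matrices satisfy it with the same number of rows, to leading order, as they need for uniform recovery. The answer is yes, once the eigenvalues of each submatrix are considered together. Put
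$$\psi(x)=x-1-\log x,\qquad \psi(0)=\infty .$$

\begin{Definition}
For a positive semidefinite $\Gamma$ with eigenvalues $\lambda_i$, let $D(\Gamma)=\sum_i\psi(\lambda_i)$. Let $D_r(\Gamma)$ be the sum of the $r$ largest terms, or of all terms if there are fewer. The \emph{local RIC} and the \emph{restricted divergence constant of rank $r$} are
$$\hat\delta_s=\max_{1\le|T|\le s}\frac{\lambda_{\max}(\Gamma_T)-\lambda_{\min}(\Gamma_T)}{\lambda_{\max}(\Gamma_T)+\lambda_{\min}(\Gamma_T)},\qquad
\Delta_{r,s}=\max_{|T|\le s}D_r(\Gamma_T).$$
The quotient is read as $1$ when $\Gamma_T$ is singular.
\end{Definition}

Clearly $\hat\delta_s\le\delta_s$. Unlike the ratio used by Foucart and Lai \cite{FL}, $\hat\delta_s$ compares eigenvalues of the \emph{same} submatrix. The function $D$ is Stein's loss. A bound $\Delta_{1,s}\le x$ is an ordinary asymmetric isometry bound: it confines all the eigenvalues to the interval between the two roots of $\psi=x$. We write $\lambda_-(x)\in(0,1]$ for the smaller root.

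The paper makes three contributions.

(i) The condition $\hat\delta_{tk}<\sqrt{1-1/t}$ implies uniform $\ell_1$ recovery, and it is lossless at $t=e$.

(ii) For all $q\in(0,1]$ and $k\ge1$ we find the sharp constant $\kappa(q,k)$ in the recovery condition $\Delta_{r,s}\le\kappa s/k$, with $r$ large. This condition is lossless. The reason is an extremal property of Gaussian matrices that does not depend on the penalty.

(iii) A fixed rank $r$ reaches the sharp constant for all $k$ if and only if $q=1$ and $r\ge2$.

Section II states the lemmas. Section III contains the deterministic results, and Section IV shows that they are lossless. Section V concludes, and all proofs are collected in Section VI.

\section{Key Lemmas}

For a finite family $F$ of vectors, $D(F)$ denotes $D$ of its Gram matrix.

\begin{Lemma}\label{lem:D}
(a) $D_r(\Gamma)$ is the maximum of $D(V^\top\Gamma V)$ over matrices $V$ with at most $r$ orthonormal columns.

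(b) Let $F$ be linearly independent and let $P$ be the orthogonal projection onto its span. Appending a family $F'$ increases $D(F)$ by $\sum_{\phi\in F'}(\|\phi\|_2^2-1)-\log\det\Gamma'$, where $\Gamma'$ is the Gram matrix of $(I-P)F'$. For a single vector $\phi$, the increase is $\|P\phi\|_2^2+\psi(\|\phi-P\phi\|_2^2)$.

(c) $-\log(1-\hat\delta_s^2)\le\Delta_{2,s}$.
\end{Lemma}

The next lemma is a form of the sparse representation of Cai and Zhang \cite{CZ}, which is also used in \cite{ZKLX}.

\begin{Lemma}\label{lem:split}
Let $t>1$, $h\in\R^n$ and $|S|=k$. Then $h=h_{S'}+\E\zeta$, where $S'\supseteq S$ and $\zeta$ is a random vector supported outside $S'$ with
$$|S'|+\|\zeta\|_0\le\lceil tk\rceil,\qquad |S'|+\E\|\zeta\|_0\le tk,\qquad \E\|\zeta\|_2^2\le\frac{\|h_{S^c}\|_1^2}{(t-1)k}.$$
\end{Lemma}

The dependence on $q$ enters through one function. With $0^0=1$, put
$$\theta=\frac q{2-q},\qquad K=\theta^{1+\theta}(1-\theta)^{1-\theta},\qquad \nu(x)=\frac{1-e^{-\theta x}}{(1-e^{-x})^\theta},$$
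\begin{equation}\label{Psi}
\Psi(d)=\sup_{0<x\le d}(d-x)^{q/2}\,\nu(x)^{1-q/2},\qquad\Psi(0)=0 .
\end{equation}
For $q=1$ this is $\Psi(d)=\sqrt d$.

\begin{Lemma}\label{lem:Psi}
The function $\Psi$ is continuous, increasing and concave. The ratio $\Psi(d)/d^{q/2}$ is nondecreasing. The ratio $\Psi(d)/d^{1-q/2}$ is nonincreasing and tends to $K^{1-q/2}$ as $d\to0$. Also $\nu(x)\le\theta x^{1-\theta}$.
\end{Lemma}

We can therefore define $\kappa(q,k)$ as the unique positive root of
\begin{equation}\label{kappa}
k^{1-q/2}\,\Psi(\kappa/k)=\lambda_-(\kappa)^{q/2}.
\end{equation}
By Lemma \ref{lem:Psi}, $\kappa(q,k)$ is nonincreasing in $k$. Its limit $\kappa(q,\infty)$ is the root of
\begin{equation}\label{kappainf}
K\kappa=\lambda_-(\kappa)^\theta .
\end{equation}
For $q=1$ both equations read $\kappa=\lambda_-(\kappa)$, so $\kappa(1,k)=1/e$ for all $k$.

Our key inequality limits how much one new vector can shorten a residual, in terms of the divergence that it adds.

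\begin{Lemma}\label{lem:key}
Let $F$ be linearly independent and $y\in\operatorname{span}F$. Suppose that appending $\phi$ increases $D(F)$ by $d<\infty$. Then, for all $f>0$ and $0\le a\le d$,
$$e^{-qa/2}\|y\|_2^q\le\|y+f\phi\|_2^q+f^q\,\Psi(d-a).$$
\end{Lemma}

Repeating its extremal case produces the worst matrices. The construction resembles successive encoding with sparse regression codes \cite{VST}.

\begin{Lemma}\label{lem:chain}
Let $\eta>0$ and $\kappa\ge(1+\eta)\kappa(q,k)$. There is $c=c(q,\kappa,\eta)>0$ such that, for each $N\geq1$, there are a matrix $A$ with $k+N$ columns and a vector $h=(1,\dots,1,f_1,\dots,f_N)$ satisfying $D(A_T^\top A_T)\le\kappa|T|/k$ for all $T$ and
$$0\le f_i\le\sqrt\kappa,\qquad \sum_i f_i^q\le(1-c)k,\qquad \|Ah\|_2\le\sqrt k\,e^{-cN/k}.$$
\end{Lemma}

\section{Main Results on $\hat\delta_s$ and $\Delta_{r,s}$}

\begin{Theorem}\label{thm:local}
Let $t>1$ and $\delta=\hat\delta_{\lceil tk\rceil}<\sqrt{1-1/t}$. Then uniform $\ell_1$ recovery holds. More precisely, for all $h\in\R^n$ and $|S|=k$,
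\begin{equation}\label{local}
\|h_S\|_2\le\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}\,\frac{\|h_{S^c}\|_1}{\sqrt k}+\frac{\|\Phi h\|_2}{\sigma_0},
\end{equation}
where $\sigma_0^2=\min_{1\le|T|\le\lceil tk\rceil}\lambda_{\min}(\Gamma_T)$.
\end{Theorem}

The next theorem is our main result. Its constant is sharp at each individual $k$, with no integrality or parity condition of the kind that appears in \cite{ZKLX}.

\begin{Theorem}\label{thm:main}
Let $0<q\le1$.

(a) For each $\eta\in(0,1)$ there are an integer $r$ and constants $\rho<1$ and $C$, depending only on $q$ and $\eta$, with the following property. If $k\ge1$ and
\begin{equation}\label{cond}
\Delta_{r,s}\le(1-\eta)\,\kappa(q,k)\,\frac sk\qquad\text{for all } k\le s\le rk,
\end{equation}
then uniform $\ell_q$ recovery holds. Moreover, for all $h\in\R^n$ and $|S|=k$,
\begin{equation}\label{robust}
k^{1-q/2}\|h_S\|_2^q\le\rho\,\|h_{S^c}\|_q^q+Ck^{1-q/2}\|\Phi h\|_2^q .
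\end{equation}
For $q=1$ it suffices to impose the bound on $\Delta_{2,s}$ for $k\le s\le3k$.

(b) Let $k\ge1$ and $\kappa>\kappa(q,k)$. For every $s_0$, uniform $\ell_q$ recovery fails for some matrix that has $\Delta_{r,s}\le\kappa s/k$ for all $r$ and all $s\le s_0$.
\end{Theorem}

The limit $\kappa(q,\infty)$ may be used in (\ref{cond}) for every $k$. Some rounded values follow.
\begin{center}
\begin{tabular}{c|ccc}
$q$&$1$&$2/3$&$1/2$\\\hline
$\kappa(q,\infty)$&$1/e$&$1.32$&$2.07$\\
$2/\kappa(q,\infty)$&$5.44$&$1.51$&$0.97$
\end{tabular}
\end{center}

\begin{Remark}
Inequality (\ref{robust}) also gives stability. Let $x$ be arbitrary, let $\|y-\Phi x\|_2\le\epsilon$, and let $\hat x$ minimize $\|z\|_q$ subject to $\|y-\Phi z\|_2\le\epsilon$. Then $h=\hat x-x$ satisfies $\|h_{S^c}\|_q^q\le\|h_S\|_q^q+2\|x_{S^c}\|_q^q$. Hence $\|\hat x-x\|_q^q\le C'(\|x_{S^c}\|_q^q+k^{1-q/2}\epsilon^q)$ whenever $|S|=k$.
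\end{Remark}

Theorem \ref{thm:main} uses rank two for $q=1$, and a rank that grows as $\eta\to0$ for $q<1$. Both are necessary, however many orders are used.

\begin{Theorem}\label{thm:rank}
Suppose that $q=r=1$, or that $q<1$ and $r\ge1$ is arbitrary. Then there is $\kappa<\kappa(q,\infty)$ with the following property. For all large $k$ and every $s_0$, uniform $\ell_q$ recovery fails for some matrix that has $\Delta_{r,s}\le\kappa s/k$ for all $1\le s\le s_0$.
\end{Theorem}

\section{Main Results on Losslessness}

In this section $\Phi$ has independent $N(0,1/m)$ entries, and
\begin{equation}\label{regime}
n\to\infty,\qquad \frac kn\to0,\qquad \frac{2k\log(n/k)}m\to\kappa\in(0,\infty).
\end{equation}
We write w.h.p.\ for ``with probability tending to one''. Let $\mathcal A_r$ be the class of matrices with $n$ columns, and any number of rows, such that
$$\Delta_{r,s}\le\frac{\kappa s}k+\frac1r\qquad\text{for all }1\le s\le rk .$$
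A Gaussian matrix belongs to this class, and it reproduces the action of every other member on a sparse vector.

\begin{Theorem}\label{thm:gauss}
(a) For each fixed $r$, w.h.p.\ $\Phi\in\mathcal A_r$.

(b) For each integer $M$ and each $\eta>0$ there is $r$ with the following property. For any deterministic sequences of matrices $A\in\mathcal A_r$ and $Mk$-sparse unit vectors $h$, w.h.p.\ some permutation $h'$ of $h$ satisfies
$$\big|\,\|\Phi h'\|_2-\|Ah\|_2\big|\le\eta .$$
Consequently, for any nonempty permutation invariant sets $\mathcal K$ of $Mk$-sparse unit vectors, w.h.p.
$$0\le\inf_{h\in\mathcal K}\|\Phi h\|_2-\inf_{A\in\mathcal A_r}\inf_{h\in\mathcal K}\|Ah\|_2\le2\eta .$$
\end{Theorem}

Thus, on any such set $\mathcal K$, a lower bound that holds w.h.p.\ for Gaussian matrices follows, up to an arbitrarily small error, from their constants $\Delta_{r,s}$ alone. The closest earlier work is that of Dong, Jiang, Pham and Yao \cite{DJPY}. They study principal submatrices of fixed size of a Wishart matrix with $m\asymp\log n$, and they express the limit of the RIC through $\psi$.

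\begin{Corollary}\label{cor}
Let $k$ be constant or tend to infinity, and put $\kappa_*=\lim\kappa(q,k)$.

(a) If $\kappa<\kappa_*$, then (\ref{cond}) holds w.h.p.\ for some fixed $\eta>0$. If moreover $q=1$, then w.h.p.\ $\hat\delta_{\lceil ek\rceil}<\sqrt{1-1/e}$.

(b) If $\kappa>\kappa_*$, then uniform $\ell_q$ recovery fails w.h.p.

Hence Theorem \ref{thm:main}, and Theorem \ref{thm:local} at $t=e$, are lossless.
\end{Corollary}

\begin{Remark}
The condition of Theorem \ref{thm:local} holds w.h.p.\ when $\kappa t<\log t$. The Donoho--Tanner constant thus appears as $\min_{t>1}2t/\log t=2e$. For signals on one fixed support $S$, the proof of (\ref{local}) uses only sets $T\supseteq S$. The union bound for Theorem \ref{thm:gauss}(a) then runs over at most $\binom n{s-k}$ sets, and the requirement becomes $\kappa(t-1)<\log t$. Letting $t\downarrow1$ gives the weak constant $2$ of \cite{DT}.
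\end{Remark}

\begin{Remark}\label{rem:ric}
Let $s=O(k)$ and $\psi(\gamma)=\kappa s/k$. Take $s$ columns with Gram matrix $I+(\gamma-1)\one\one^\top/s$, and complete them with orthonormal columns orthogonal to their span. By convexity of $\psi$, this matrix lies in every $\mathcal A_r$. Theorem \ref{thm:gauss} then shows that the extreme $s$-sparse eigenvalues of $\Phi^\top\Phi$ are the two roots of $\psi=\kappa s/k$, up to $o(1)$. This gives the constant $4/\psi(1+1/\sqrt2)\approx23.2$ quoted above. It also explains Theorem \ref{thm:rank} for $r=1$: a matrix can fail although, at every order up to any $s_0$, its lower and upper RICs are within the limiting values for a Gaussian matrix that succeeds.
\end{Remark}

\section{Concluding Remarks}

For $\ell_1$ minimization, the whole leading-order loss of the RIC comes from bounding the largest and the smallest eigenvalue separately. For $q<1$, the loss disappears as more eigenvalues are measured jointly. Our results concern global minimizers of (\ref{lq}), and we give no efficient way to verify the new conditions. Losslessness is proved only for $k/n\to0$. Theorem \ref{thm:rank} shows a strict gap but does not determine its size. In particular, the best constant that the RICs of all orders can jointly certify is left open.

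\section{Proofs}

\pf{Lemma \ref{lem:D}}
(a) Eigenvectors attain $D_r(\Gamma)$. For the reverse inequality we may assume $\Gamma\succ0$, and we may rotate the columns $w_j$ of $V$ so that $V^\top\Gamma V$ is diagonal. Jensen's inequality and Ky Fan's maximum principle give
$$\sum_j\psi(w_j^\top\Gamma w_j)\le\sum_jw_j^\top\psi(\Gamma)w_j\le D_r(\Gamma).$$
(b) Use $D(\Gamma)=\operatorname{tr}(\Gamma-I)-\log\det\Gamma$ and the Schur complement formula.

\noindent(c) If the extreme eigenvalues are $c(1\pm\delta)$, their $\psi$-values add up to $2\psi(c)-\log(1-\delta^2)$. \qed

\pf{Lemma \ref{lem:split}}
If $h_{S^c}=0$, take $S'=S$ and $\zeta=0$. Otherwise put $\alpha=\|h_{S^c}\|_1/((t-1)k)$ and $S'=S\cup\{i:|h_i|>\alpha\}$. The numbers $p_i=|h_i|/\alpha$, $i\notin S'$, lie in $[0,1]$ and have sum at most $tk-|S'|$. The polytope given by $0\le p_i\le1$ and $\sum p_i\le\lceil tk\rceil-|S'|$ has $0$--$1$ vertices. So $p$ is the mean of a random vertex $\chi$. Take $\zeta_i=\alpha\operatorname{sign}(h_i)\chi_i$. Then $\E\|\zeta\|_2^2=\alpha^2\sum p_i\le\alpha^2(t-1)k$. \qed

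\pf{Lemma \ref{lem:Psi}}
With $z=e^{-x}$,
\begin{equation}\label{nuprime}
\nu'(x)=\frac{\theta(z^\theta-z)}{(1-z)^{1+\theta}}=\frac\theta{(1-z)^\theta}\Big(1-\frac{1-z^\theta}{1-z}\Big).
\end{equation}
Both factors on the right are nonnegative and nondecreasing in $z$, since $z^\theta$ is concave. So $\nu$ is nondecreasing and concave. The expression maximized in (\ref{Psi}) is a weighted geometric mean of concave functions of $(d,x)$. It is therefore jointly concave, and $\Psi$ is concave.

The function $\varphi(x)=\int_0^1e^{-xy}\,dy$ is log-convex. Hence $\nu(x)/x^{1-\theta}=\theta\varphi(\theta x)/\varphi(x)^\theta$ is nonincreasing, with limit $\theta$ at $0$. Substituting $x=yd$ in (\ref{Psi}) gives
$$\Psi(d)=d^{q/2}\sup_{0<y\le1}(1-y)^{q/2}\nu(yd)^{1-q/2}
=d^{1-q/2}\sup_{0<y\le1}\Big[(1-y)^\theta y^{1-\theta}\frac{\nu(yd)}{(yd)^{1-\theta}}\Big]^{1-q/2}.$$
The remaining claims follow, because $\sup_y(1-y)^\theta y^{1-\theta}=K/\theta$. \qed

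\pf{Lemma \ref{lem:key}}
Dividing $y$ by $f$, we may take $f=1$. Write $\phi=p+\xi$ with $p\in\operatorname{span}F$ and $\xi\perp F$. As $d<\infty$, we have $\xi\ne0$ and $y+\phi\ne0$. For $0<z<1$, Lemma \ref{lem:D}(b) gives
\begin{align}
d+\frac{1-z}z\|y+\phi\|_2^2&=\|p\|_2^2+\frac{1-z}z\|y+p\|_2^2+\psi(\|\xi\|_2^2/z)-\log z\nonumber\\
&\ge(1-z)\|y\|_2^2-\log z,\label{dual}
\end{align}
since the quadratic in $p$ is minimized at $p=-(1-z)y$.

Put $R=e^{-a/2}\|y\|_2$. There is nothing to prove if $R\le\|y+\phi\|_2$. Otherwise define $x>0$ by $\|y+\phi\|_2^2=R^2e^{-(1+\theta)x}$, and take $z=e^{-x-a}$ in (\ref{dual}). This yields
$$d-a-x\ge(1-e^{-x-a})\,e^aR^2(1-e^{-\theta x})\ge R^2(1-e^{-x})(1-e^{-\theta x}).$$
Since $(1+\theta)q/2=\theta$ and $\theta(1-q/2)=q/2$, we obtain
$$R^q-\|y+\phi\|_2^q=R^q(1-e^{-\theta x})\le(d-a-x)^{q/2}\nu(x)^{1-q/2}\le\Psi(d-a),$$
as required. \qed

\pf{Lemma \ref{lem:chain}}
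Let $d=\kappa/k$ and $\gamma=\lambda_-(\kappa)$. Start with $k$ \emph{head} columns with Gram matrix $I-(1-\gamma)\one\one^\top/k$, each with coefficient $1$. By convexity, any $pk$ of them have
\begin{equation}\label{head}
D=\psi(1-(1-\gamma)p)\le p\,\psi(\gamma).
\end{equation}
The \emph{residual} $y$ is the sum of the columns built so far, multiplied by their coefficients. Initially $\|y\|_2^2=\gamma k$.

A \emph{$(u,v,\beta)$-step} appends the column $-uy/\|y\|_2+v\xi$ with coefficient $\beta\|y\|_2$. Here $\xi$ is a unit vector orthogonal to all earlier columns. The step multiplies $\|y\|_2$ by
$$\mu=\sqrt{(1-\beta u)^2+\beta^2v^2}.$$
The new column is at distance at least $v$ from the span of any set of earlier columns. By Lemma \ref{lem:D}(b), it increases $D$ of any such set by at most $u^2+\psi(v^2)$. We repeat $N$ times a step with $u^2+\psi(v^2)=d$ and $\mu<1$. With (\ref{head}), this gives $D(A_T^\top A_T)\le d|T|$ for all $T$. Also
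\begin{equation}\label{cost}
\sum_if_i^q\le(\gamma k)^{q/2}\frac{\beta^q}{1-\mu^q},\qquad \frac{(\gamma k)^{q/2}}{\Psi(d)}\le(1+\eta)^{-q/2}k,
\end{equation}
where the second bound follows from (\ref{kappa}) and Lemma \ref{lem:Psi}.

For $q<1$, the supremum in (\ref{Psi}) is attained at some $x\in(0,d)$. With $z=e^{-x}$, stationarity and (\ref{nuprime}) give $d-x=(1-z)(1-z^\theta)/(z^\theta-z)$. Choose
$$v=\sqrt z,\qquad\beta=\sqrt{z^\theta-z},\qquad u=(1-z)/\beta .$$
Substitution gives $u^2+\psi(v^2)=d$, $\mu^2=z^{1+\theta}$ and $(1-\mu^q)/\beta^q=\Psi(d)$. Also $\beta^2\le1-z\le d$, so $f_i\le\sqrt\kappa$. Lemma \ref{lem:Psi} gives
$$\Psi(\kappa)(d/\kappa)^{1-q/2}\le\Psi(d)\le d^{q/2}x^{1-q}.$$
Thus $x/d$ is bounded below in terms of $q$ and $\kappa$, and $\mu\le e^{-c/k}$.

For $q=1$, choose $v=1$, $u=\sqrt d$ and $\beta=\omega\sqrt d$ with $\omega=\omega(\kappa,\eta)$ small. Then
$$1-\mu\ge(1-\mu^2)/2\ge\omega d\,\big(1-\omega(1+\kappa)/2\big).$$
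So $\mu\le e^{-c/k}$, and $\beta/(1-\mu)\le(1+O(\omega))/\Psi(d)$. In both cases (\ref{cost}) completes the proof. \qed

\pf{Theorem \ref{thm:local}}
Let $|T|\le\lceil tk\rceil$ and write $\Gamma_T=c(I+H)$ with $c>0$ and $\|H\|\le\delta$. For orthonormal $w,\zeta$ supported in $T$, the numbers $a=w^\top Hw$ and $b=\zeta^\top Hw$ satisfy $a^2+b^2\le\delta^2$. (This estimate is also used in \cite[Ch.~6]{FR}.) On this disc $|b|/(1+a)\le\delta/\sqrt{1-\delta^2}$. So, for all orthogonal $w\ne0$ and $\zeta$ supported in $T$,
\begin{equation}\label{angle}
|\langle\Phi w,\Phi\zeta\rangle|\le\frac\delta{\sqrt{1-\delta^2}}\,\frac{\|\Phi w\|_2^2}{\|w\|_2}\,\|\zeta\|_2 .
\end{equation}
The scale $c$ has cancelled.

Apply Lemma \ref{lem:split} and put $w=h_{S'}$, which we may assume nonzero. By (\ref{angle}),
$$\|\Phi w\|_2^2=\langle\Phi w,\Phi h\rangle-\E\langle\Phi w,\Phi\zeta\rangle
\le\|\Phi w\|_2\|\Phi h\|_2+\frac\delta{\sqrt{1-\delta^2}}\frac{\|\Phi w\|_2^2}{\|w\|_2}\frac{\|h_{S^c}\|_1}{\sqrt{(t-1)k}} .$$
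Multiplying by $\|w\|_2/\|\Phi w\|_2^2$ and using $\|h_S\|_2\le\|w\|_2$ proves (\ref{local}). Its first coefficient is less than $1$, so (\ref{nsp}) follows. \qed

\pf{Theorem \ref{thm:main}(a)}
By H\"older's inequality, $\|h_S\|_q^q\le k^{1-q/2}\|h_S\|_2^q$, so (\ref{robust}) implies (\ref{nsp}). To prove (\ref{robust}) we may assume that $h\neq0$, $|h_1|\ge|h_2|\ge\cdots$ and $S=\{1,\dots,k\}$. Put $\kappa=(1-\eta)\kappa(q,k)$.

\emph{The case $q=1$.} Apply Lemma \ref{lem:split} with $t=e$, noting that $\lceil ek\rceil\le3k$. Put $w=h_{S'}$, $\gamma=\|\Phi w\|_2^2/\|w\|_2^2>0$ and $\hat y=\Phi w/\|\Phi w\|_2$. By Lemma \ref{lem:D},
$$\psi(\gamma)+\frac{\langle\hat y,\Phi\zeta\rangle^2}{\|\zeta\|_2^2}\le\kappa\,\frac{|S'|+\|\zeta\|_0}k,$$
where the quotient is $0$ if $\zeta=0$. So the mean of the quotient is at most $e\kappa-\psi(\gamma)$, and in particular $\gamma\ge\lambda_-(1)$. Since $e\kappa<1$ and $\psi(e\gamma)\ge0$,
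$$e\kappa-\psi(\gamma)\le e\kappa\,(1-\psi(\gamma))\le e\kappa\,(e-1)\gamma .$$
The Cauchy--Schwarz inequality gives $|\E\langle\hat y,\Phi\zeta\rangle|\le\sqrt{e\kappa\gamma/k}\,\|h_{S^c}\|_1$. As $\sqrt\gamma\|w\|_2=\langle\hat y,\Phi h\rangle-\E\langle\hat y,\Phi\zeta\rangle$, we get (\ref{robust}) with $\rho=\sqrt{1-\eta}$ and $C=\lambda_-(1)^{-1/2}$.

\emph{The case $q<1$.} Let $L$ be a large integer, $b=\lceil k/L\rceil$ and $r=L^2+1$. As in \cite{ZKLX}, cut $S^c$ into consecutive blocks $B_1,B_2,\dots$, here of size $b$. Among the first $L^2$ blocks, let $B_1,\dots,B_J$ be those on which $h$ is not identically zero. Let $h^{\rm rem}$ be the part of $h$ after them. Put $B_0=S$ and
$$f_j=\|h_{B_j}\|_2,\qquad\phi_j=\Phi h_{B_j}/f_j,\qquad y_j=\sum_{i=0}^jf_i\phi_i,\qquad X=k^{1-q/2}f_0^q,\qquad Y=\|h_{S^c}\|_q^q .$$
Let $\gamma=\|\phi_0\|_2^2$, and let $d_j\ge0$ be the increase of $D$ when $\phi_j$ is appended to $\phi_0,\dots,\phi_{j-1}$. Since $k+jb\le rk$, condition (\ref{cond}) and Lemma \ref{lem:D}(a) give
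$$E:=\kappa-\psi(\gamma)\ge0,\qquad d_1+\dots+d_j\le E+j\bar d,\qquad\text{where }\bar d=b\kappa/k .$$
Write $\lambda=\lambda_-(\kappa)$. Then $\gamma\ge\lambda$, so $E=\psi(\lambda)-\psi(\gamma)\le\log(\gamma/\lambda)$. That is, $\gamma e^{-E}\ge\lambda$.

Define $a_j\in[0,d_j]$ by $a_1+\dots+a_j=\min\{E,d_1+\dots+d_j\}$. Lemma \ref{lem:key} gives
$$e^{-qa_j/2}\|y_{j-1}\|_2^q\le\|y_j\|_2^q+f_j^q\Psi(d_j-a_j).$$
Multiply by $\exp(-\frac q2\sum_{i>j}a_i)\le1$ and sum over $j$. The norms telescope, and
\begin{equation}\label{tele}
\lambda^{q/2}f_0^q\le e^{-qE/2}\|y_0\|_2^q\le\|y_J\|_2^q+\sum_{j=1}^Jf_j^q\Psi(d_j-a_j).
\end{equation}
We have $\sum_{i\le j}(d_i-a_i)\le j\bar d$, so concavity gives $\sum_{i\le j}\Psi(d_i-a_i)\le j\Psi(\bar d)$. Also $f_1\ge f_2\ge\cdots$. By Abel summation and Lemma \ref{lem:Psi}, the last sum in (\ref{tele}) is at most
$$\Psi(\bar d)\sum_{j=1}^Jf_j^q\le\Psi(\kappa/k)\sum_{j=1}^Jb\,\|h_{B_j}\|_\infty^q\le\Psi(\kappa/k)\big(Y+(b-1)|h_{k+1}|^q\big)\le\Psi(\kappa/k)\,(Y+X/L).$$
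In the middle inequality, the first entry of each $B_j$, $j\ge2$, is compared with itself and the $b-1$ entries before it. By (\ref{kappa}) and Lemma \ref{lem:Psi}, $k^{1-q/2}\Psi(\kappa/k)\le(1-\eta)^{q/2}\lambda^{q/2}$.

It remains to bound $y_J=\Phi h-\Phi h^{\rm rem}$. Since $\kappa\le\kappa(q,1)$, both $1/\lambda$ and $\max_{|T|\le k}\|\Phi_T\|$ are bounded in terms of $q$. As $L^2b\ge Lk$,
$$\|h^{\rm rem}\|_\infty\le(Y/(Lk))^{1/q},\qquad\|h^{\rm rem}\|_1\le Y\|h^{\rm rem}\|_\infty^{1-q}\le Y^{1/q}(Lk)^{1-1/q}.$$
Cutting $h^{\rm rem}$ into consecutive blocks of size $k$ gives
$$\|\Phi h^{\rm rem}\|_2\le C_q\big(\sqrt k\,\|h^{\rm rem}\|_\infty+\|h^{\rm rem}\|_1/\sqrt k\big)\le2C_qL^{1-1/q}k^{1/2-1/q}Y^{1/q}.$$
Inserting these bounds in (\ref{tele}), we find
$$X\le(1-\eta)^{q/2}(Y+X/L)+C_q'L^{q-1}Y+C_q'k^{1-q/2}\|\Phi h\|_2^q .$$
For $L$ large in terms of $q$ and $\eta$, this gives (\ref{robust}). \qed

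\pf{Theorem \ref{thm:main}(b)}
Take the matrix of Lemma \ref{lem:chain}, with final residual $y$, and put $d=\kappa/k$. We \emph{close} it by appending $N'$ columns $-\sqrt{d/2}\,y/\|y\|_2+\xi_i$. The $\xi_i$ are orthogonal to all earlier columns and have Gram matrix $I-\one\one^\top/N'$, so they sum to zero. Giving each new column the coefficient $\|y\|_2/(N'\sqrt{d/2})$ produces a null vector.

By Lemma \ref{lem:D}(b), $j$ of the new columns increase $D$ of any earlier set by at most $jd/2+\psi(1-j/N')$. This is at most $jd$ for all $j\le s_0$, once $N'$ is large in terms of $s_0$ and $d$. Fix such an $N'$ and let $N\to\infty$. The new coefficients tend to zero, so (\ref{nsp}) eventually fails with $S$ equal to the head. \qed

\pf{Theorem \ref{thm:rank}}
We modify the preceding construction. In both cases we finish with sufficiently many steps and close the matrix as above. Each of these final columns adds at most $\kappa/k$ to the bound on $D(\Gamma_T)$ for $|T|\le s_0$. The \emph{cost} is the sum of the $q$th powers of the coefficients outside the head. Closing adds arbitrarily little to it, and we need it to be less than $k$.

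\emph{The case $q<1$.} Let $\kappa_*=\kappa(q,\infty)$, $\kappa\in[\kappa_*/2,\kappa_*]$ and $0<\sigma\le1$. The constants $c,c_1,c_2,\omega>0$ below depend only on $q$ and $r$, and $k$ is large. Use the head with $\gamma=\lambda_-(\kappa)$ and steps with $v=1$, $u=\sqrt d$, $\beta=(1-\theta)\sqrt d$. Take $d=(1+\sigma)\kappa/k$ in steps $k+1,\dots,2k$, and $d=\kappa/k$ in all other steps. Then
$$\mu^2=1-(1-\theta^2)d+O(d^2),\qquad (1-\mu^q)/\beta^q=(1+o(1))(Kd)^{1-q/2}.$$
So each step costs $(1+o(1))(Kd)^{q/2-1}$ times the decrease it causes in $\|y\|_2^q$. Steps $k+1,\dots,2k$ cause a fraction of the total decrease that is bounded below. The cost is therefore at most
\begin{equation}\label{gain}
(1+o(1))(1-c\sigma)\Big(\frac{\lambda_-(\kappa)^\theta}{K\kappa}\Big)^{1-q/2}k .
\end{equation}
Every $T$ with $|T|\le s_0$ has $D(\Gamma_T)\le\kappa|T|/k+\sigma\kappa$. We show that the excess $\sigma\kappa$ disappears for $D_r$.

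Let $W$ be the set of columns $\phi_1,\dots,\phi_k$ from the first $k$ steps. They have squared norm $1+\kappa/k$, and for $i<j$,
$$\langle\phi_i,\phi_j\rangle=u\,\frac{u(1-\beta u)-\beta}\mu\Big(\frac{1-\beta u}\mu\Big)^{j-i-1}
=\frac{\theta\kappa}k\Big(e^{-(1-\theta)^2\kappa|i-j|/(2k)}+o(1)\Big)$$
uniformly. So the leading eigenvalues of $\Gamma_W-I$ converge to those of the kernel $\theta\kappa e^{-(1-\theta)^2\kappa|x-x'|/2}$ on $L^2[0,1]$. This kernel has a positive Fourier transform, and hence infinitely many positive eigenvalues. By compactness in $\kappa$, $\Gamma_W$ has $r+1$ eigenvalues above $1+2c_1$. Setting at most $\omega k$ rows and columns of $\Gamma_W-I$ to zero changes it by $O(\sqrt\omega)$ in Frobenius norm. Fix $\omega$ so that this change is at most $c_1$.

Suppose that $|W\setminus T|\le\omega k$. By interlacing, $\Gamma_T$ has $r+1$ eigenvalues above $1+c_1$. Hence $D_r(\Gamma_T)\le D(\Gamma_T)-\psi(1+c_1)\le\kappa|T|/k$ for small $\sigma$.

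Suppose that $|W\setminus T|>\omega k$. The first $3k$ columns have $D\le4\kappa$, so their Gram matrix is at least $\lambda_-(4\kappa)I$. The coefficients on $W$ are bounded below by a positive constant, and $\|y\|_2^2\le k$. So in each of the steps $k+1,\dots,2k$, the vector $y/\|y\|_2$ has squared distance at least $c_2$ from the span of the earlier columns in $T$. By Lemma \ref{lem:D}(b), the column of such a step adds at most
$$d-\log(1+c_2d)\le(1-c_2/2)(1+\sigma)\kappa/k\le\kappa/k$$
when $\sigma\le c_2/2$. Thus $D(\Gamma_T)\le\kappa|T|/k$.

Fix $\sigma$ small enough for both alternatives. By (\ref{kappainf}), for some fixed $\kappa<\kappa_*$ the bound (\ref{gain}) is less than $k$ for all large $k$.

\emph{The case $q=r=1$.} Let $J$ be a large integer, let $\sigma>0$ be small, and let $\kappa\le1/e$ be close to $1/e$. Use the head with $\gamma=\lambda_-(\kappa-15\sigma^2)\le1/2$, and let $\hat y$ be the direction of its sum. Append $Jk$ columns $-\sqrt{(1+\sigma)\kappa/k}\,\hat y+\xi_i$, with new orthonormal vectors $\xi_i$, each with coefficient $f=\kappa\sigma/2$. Continue with the $q=1$ steps from the proof of Lemma \ref{lem:chain}. They remove a residual $y$ at a cost arbitrarily close to $\|y\|_2\sqrt{k/\kappa}$. The total cost divided by $k$ can thus be made arbitrarily close to
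$$Q=fJ+\Big[\big(\sqrt{\gamma/\kappa}-fJ\sqrt{1+\sigma}\big)^2+f^2J/\kappa\Big]^{1/2}.$$
At $\kappa=1/e$ we have $1\le\sqrt{\gamma/\kappa}\le1+C_0\sigma^2$ with an absolute constant $C_0$. Expanding in $\sigma$ gives
$$Q\le1+\big(C_0-J/(8e)\big)\sigma^2+O_J(\sigma^3).$$
Fix $J>8eC_0$. For each small $\sigma$, we then have $Q<1$ at $\kappa=1/e$, and by continuity at some $\kappa<1/e$.

Let $T$, with $|T|\le s_0$, contain $pk$ head columns and $j$ of the next $Jk$ columns. Put $a=1-(1-\gamma)p$ and $w=(1+\sigma)\kappa j/k\le J$. The squared distance from $\hat y$ to the span of those head columns is $1-p\gamma/a=(1-p)/a\ge1-p$. By (\ref{head}) and Lemma \ref{lem:D}(b),
$$D(\Gamma_T)\le\kappa|T|/k+\sigma w-15p\sigma^2-\log\big(1+(1-p)w\big).$$
If $p\le1/2$, this is at most $\kappa|T|/k$, because $\log(1+w/2)\ge\sigma w$ on $[0,J]$ for small $\sigma$. If $p>1/2$, then $\lambda_{\min}(\Gamma_T)\le a\le3/4$, and $\lambda_{\max}(\Gamma_T)\ge1+w$ when $w>0$. Hence
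$$D(\Gamma_T)-D_1(\Gamma_T)\ge\min\{\psi(3/4),\psi(1+w)\}\ge\min\{1,w^2\}/30 .$$
For $\sigma\le1/(30J)$ and $0\le w\le J$ we have $\sigma w\le15\sigma^2/2+\min\{1,w^2\}/30$. So $D_1(\Gamma_T)\le\kappa|T|/k$ in this case too. \qed

\pf{Theorem \ref{thm:gauss}}
Note that $k=o(m)$ by (\ref{regime}).

(a) Fix $V$ with $j\le r$ orthonormal columns. The Wishart matrix $G=V^\top\Phi^\top\Phi V$ has density $c_me^{-mD(G)/2}(\det G)^{-(j+1)/2}$, where
$$c_m=\frac{(m/(2e))^{mj/2}}{\pi^{j(j-1)/4}\prod_{i=0}^{j-1}\Gamma((m-i)/2)}=m^{O(1)}$$
by Stirling's formula. Thus $\E e^{(m-r)D(G)/2}=c_m/c_r$, and
\begin{equation}\label{tail}
\mathbb P\{D(G)\ge x\}\le m^{O(1)}e^{-(m-r)x/2}.
\end{equation}
Fix $0<\tau<1/2$. For each $T$ with $|T|=s\le rk$ and each $j\le r$, take a $\tau$-net in operator norm of the matrices $V$ supported on $T$. It can be chosen with at most $(3/\tau)^{sr}=e^{o(m)}$ points. Also $\binom ns\le\exp(s\log(n/k)+k)$. By (\ref{tail}) and a union bound, w.h.p.\ all net points have $D(G)\le\kappa s/k+\tau$.

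The case $j=1$ bounds all the norms $\|\Phi_T\|$ by a constant independent of $\tau$. So every $V^\top\Phi^\top\Phi V$ is within $O(\tau)$ of its value at a net point. The function $D$ is uniformly continuous near the compact set $\{D\le\kappa r+1\}$. Taking $\tau$ small and using Lemma \ref{lem:D}(a) proves (a).

(b) Fix a small $\tau>0$. Below, $C$ denotes constants that depend only on $\kappa$ and $M$. Label the support of $h$ as $\{1,\dots,N\}$, where $N\le Mk$.

\emph{Step 1: a low rank model for $A$.} Let $B_0=\{i:h_i^2>1/(\tau k)\}$, so $|B_0|\le\tau k$. Let $B_*=\{i\le N:h_i^2<\tau^2/(Mk)\}$, so $\|h_{B_*}\|_2\le\tau$. Split the other indices into classes $B_1,\dots,B_J$, on each of which $h_i^2$ varies by a factor at most $1+\tau$. The number $J$ depends only on $\tau$ and $M$. Take $r\ge\max\{J+1,M,1/\tau\}$.

Let $V$ have the columns $h_{B_j}/\|h_{B_j}\|_2$ for the nonempty $B_j$, $0\le j\le J$. Restrict $A$ to the support of $h$ and put
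$$H=V^\top A^\top AV-I,\qquad\Sigma=I_N+VHV^\top,\qquad\tilde h=h-h_{B_*}.$$
The eigenvalues of $\Sigma$ lie in $[1/C,C]$, and $\tilde h^\top\Sigma\tilde h=\|A\tilde h\|_2^2$. For $T\subseteq\{1,\dots,N\}$, let $P$ be diagonal with entries $p_j=\|h_{B_j\cap T}\|_2^2/\|h_{B_j}\|_2^2$. The principal submatrix $\Sigma_T$ satisfies
$$D(\Sigma_T)=\operatorname{tr}(PH)-\log\det(I+PH).$$
The determinant is affine in each $p_j$. It is positive at the vertices of the unit cube, hence on the whole cube. So the right side is convex in each $p_j$ separately. At a vertex it is at most $\frac\kappa k\sum_jp_j|B_j|+\tau$, by Lemma \ref{lem:D}(a) and $A\in\mathcal A_r$. The same bound therefore holds on the cube. Since $p_j|B_j|\le(1+\tau)|B_j\cap T|$ for $j\ge1$,
\begin{equation}\label{model}
D(\Sigma_T)\le\kappa|T|/k+C\tau\qquad\text{for all }T.
\end{equation}

\emph{Step 2: a second moment bound.} Take $N$ disjoint groups of $g=\lfloor n/N\rfloor$ columns of $\sqrt m\,\Phi$. A choice $\pi$ of one column from each group gives an $m\times N$ matrix $X_\pi$. Let $\mathbb Q$ be the law of a matrix $X$ with $m$ independent $N(0,\Sigma)$ rows. Let $L_T$ be the likelihood ratio of its columns in $T$ with respect to the standard Gaussian law, and put $L=L_{\{1,\dots,N\}}$. Let $\mathcal G$ be the set of $X$ such that
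$$\Big|\frac{\|X\tilde h\|_2}{\sqrt m}-\|A\tilde h\|_2\Big|\le\tau\qquad\text{and}\qquad\log L_T(X)\le\frac m2\big(D(\Sigma_T)+\tau\big)\ \text{ for all }T.$$
Under $\mathbb Q$, we have $\log L_T-\frac m2D(\Sigma_T)=\frac12\sum_i(\lambda_i(\Sigma_T)-1)(\chi_i-m)$, with independent $\chi^2_m$ variables $\chi_i$. At most $r$ coefficients are nonzero, and they are bounded. So each of the $2^N+1=e^{o(m)}$ conditions fails with probability exponentially small in $m$, and $\mathbb Q(\mathcal G)\to1$.

Put $Z=g^{-N}\sum_\pi L(X_\pi)1_{\mathcal G}(X_\pi)$. Then $\E Z=\mathbb Q(\mathcal G)$. The pairs $(\pi,\pi')$ that agree exactly on $T$ form a fraction at most $g^{-|T|}$ of all pairs. For them, $\E[L(X_{\pi'})\mid X_\pi]=L_T(X_\pi)$. Since $g\ge n/(2Mk)$, (\ref{regime}) and (\ref{model}) give, for large $n$,
$$\E Z^2\le\sum_Tg^{-|T|}\exp\Big(\frac m2\big(D(\Sigma_T)+\tau\big)\Big)\le e^{C\tau m}.$$
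Hence $\mathbb P\{Z>0\}\ge(\E Z)^2/\E Z^2\ge\frac12e^{-C\tau m}$.

\emph{Step 3: concentration.} We boost this probability by the method of Frieze \cite{Fr}. The variable
$$U=\min_\pi\big|\,\|X_\pi\tilde h\|_2/\sqrt m-\|A\tilde h\|_2\big|$$
is an $m^{-1/2}$-Lipschitz function of the standard Gaussian entries. So $\mathbb P\{|U-\E U|\ge x\}\le2e^{-mx^2/2}$. By Step 2, $\mathbb P\{U\le\tau\}\ge\frac12e^{-C\tau m}$. It follows that $\E U\le C\sqrt\tau$, and then w.h.p.\ $U\le2C\sqrt\tau$. Restoring the entries on $B_*$ changes both norms by at most $C\tau$, by (a) and $A\in\mathcal A_r$. Taking $\tau$ small proves the first claim of (b).

In the last claim, the lower bound follows from (a). For the upper bound, apply the first claim to a pair $(A,h)$ within $\eta$ of the double infimum. \qed

\pf{Corollary \ref{cor}}
(a) Choose $\eta$ with $\kappa<(1-\eta)\kappa_*$. Theorem \ref{thm:gauss}(a), applied with a large enough rank, gives (\ref{cond}). If $q=1$, Lemma \ref{lem:D}(c) gives $-\log(1-\hat\delta_{\lceil ek\rceil}^2)\le e\kappa+o(1)<1$ w.h.p.

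(b) We use the $\ell_1$ quotient property \cite[Ch.~11]{FR}: if $n\ge2m$, then with probability at least $1-e^{-c_0m}$, every $y\in\R^m$ equals $\Phi z$ for some $z$ with $\|z\|_1\le C_1\sqrt{m/\log(en/m)}\,\|y\|_2$. Here $c_0$ and $C_1$ are absolute constants. Under (\ref{regime}), this bound is $O(\sqrt k)\|y\|_2$.

By Theorem \ref{thm:gauss}(a), the columns of $\Phi$ have bounded norms w.h.p. Average $N_0$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_i)$ times the $i$th basis vector with probability $|z_i|/\|z\|_1$. Some realization $z'$ is $N_0$-sparse and satisfies $\|z'\|_1\le\|z\|_1$ and $\|y-\Phi z'\|_2=O(\sqrt{k/N_0})\|y\|_2$. Choose $N_0=O(k)$ so that the residual is halved, and iterate. Since $\|z'\|_q^q\le N_0^{1-q}\|z'\|_1^q$, w.h.p.\ every $y$ has a preimage $z$ with
\begin{equation}\label{quot}
\|z\|_q^q\le C_2k^{1-q/2}\|y\|_2^q,\qquad C_2=C_2(q,\kappa).
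\end{equation}
This is the $\ell_q$ quotient property studied in \cite{SY}.

For some fixed $\eta>0$ and all large $n$, we have $\kappa\ge(1+\eta)\kappa(q,k)$. Take $c$ from Lemma \ref{lem:chain}. Choose $\tau$ with $C_2(2\tau)^q<c$, and an integer $M$ with $e^{-cM}\le\tau$. Take the matrix $A$ and the vector $h$ of that lemma with $N=Mk$. Complete $A$ to $n$ columns with orthonormal columns orthogonal to its range. Then $A\in\mathcal A_r$ for every $r$, $\|Ah\|_2\le\tau\sqrt k$ and $\|h\|_2^2\le(1+M\kappa)k$.

By Theorem \ref{thm:gauss}(b), w.h.p.\ some permutation $h'$ of $h$ has $\|\Phi h'\|_2\le2\tau\sqrt k$. By (\ref{quot}), there is $z$ with $\Phi z=\Phi h'$ and $\|z\|_q^q<ck$. Let $S$ be the image of the head under the permutation. The null vector $h'-z$ satisfies
$$\|(h'-z)_S\|_q^q-\|(h'-z)_{S^c}\|_q^q\ge ck-\|z\|_q^q>0,$$
so (\ref{nsp}) fails. \qed

\end{document}
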